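\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newenvironment{proof}{{\noindent \bf Proof:}}{\hfill $\Box$ \vspace*{4mm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\hc}{\widehat{c}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\avg}{avg}
\begin{document}

\title{Solvability and a Noise Threshold for Gaussian Least Squares Inverse Eigenvalue Problems}
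\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least squares inverse eigenvalue problem of Chen and Chu, in which the $l$ parameters of an affine family of real symmetric $n\times n$ matrices are fitted to $m$ eigenvalues. The basis matrices and the true parameters are Gaussian, the data are the $m$ smallest eigenvalues, and $\kappa n\le l\le m\le n$ for a fixed $\kappa>0$. For $m>l$ we find a phase transition at the noise level $n^{-l/(2(m-l))}$, located up to a factor $C^{n/(m-l)}$. Below it, global least squares minimization recovers the parameters with high probability. Above it, no estimator is asymptotically correlated with them. For data of the same distribution that are independent of the family, with high probability an exact real solution exists if and only if $m=l$. If $l=m=n$, there are $\sqrt{n!}\,e^{-(1-\gamma)n/2+o(n)}$ real solutions, where $\gamma$ is Euler's constant. For exact data and $m-l\ge\kappa n$ we also count separated local minimizers of small residual, and find exponentially many spurious ones within a bounded distance of the true parameters.
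\end{abstract}

\section{Introduction}\label{sec1}

In an inverse eigenvalue problem (IEP) one looks for a matrix that has a given structure and given eigenvalues. Such problems occur in vibration theory, inverse Sturm-Liouville theory, control and spectroscopy; see \cite{CG05,FNO87,X98}. The basic questions are whether a solution exists, whether the data determine it stably, and whether it can be computed.

In this paper, we study these questions for the least squares inverse eigenvalue problem of Chen and Chu \cite{CC96}.

{\bf LSIEP.} {\em Let $A_0,\ldots,A_l$ be real symmetric $n\times n$ matrices, and let $\la_1(c)\le\cdots\le\la_n(c)$ be the eigenvalues of $A(c):=A_0+\sum_{k=1}^l c_kA_k$. For data $y\in\R^m$ with $m\le n$, minimize over $c\in\R^l$ the residual
\[
r_y(c):=\min_{1\le\sigma_1<\cdots<\sigma_m\le n}\Big(\frac1m\sum_{i=1}^m\big(\la_{\sigma_i}(c)-y_i\big)^2\Big)^{1/2}.
\]}

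Chen and Chu \cite{CC96} introduced a lift and projection method for this problem, which Bloor Riley, Webb and Baker \cite{BWB25} identified as a Riemannian gradient method. Yao, Bai, Jin and Zhao \cite{YBJZ18} developed a Riemannian Gauss-Newton method. The theory of these methods concerns descent, stationary points and local rates. It does not say whether a point of small residual is close to the true parameter. In the random test problem of \cite[Example 4.3]{YBJZ18}, the matrices $A_k$ and the true parameter $\hc$ are Gaussian, $l$ and $m$ are comparable to $n$, and $y$ consists of the $m$ smallest eigenvalues of $A(\hc)$. The iteration there is started from $\hc$ itself, truncated to two or three decimals.

Global results on solvability are mostly of a different nature. Friedland \cite{F77} showed that the complex additive IEP is always solvable and generically has $n!$ solutions. Over the reals there are sufficient conditions for well separated eigenvalues \cite{CG05,X98}, unsolvability results for eigenvalues of high multiplicity \cite{S83}, and theorems for special families such as Toeplitz matrices \cite{L94}. Candogan, Soh and Chandrasekaran \cite{CSC19} showed that a semidefinite relaxation recovers a matrix from its full simple spectrum and a random affine space through it of dimension up to about $\log n$. For systems of independent Gaussian polynomials, Shub and Smale \cite{SS93} proved that the expected number of real zeros is the square root of the B\'ezout number, and Subag \cite{S23} proved concentration. These theorems do not cover the equations of an IEP, which are dependent and not Gaussian. Maillard \cite{M24} applied moment methods to the operator norm of signed sums of Gaussian symmetric matrices. As far as we know, neither real solvability nor global stability has been determined for a random IEP with of order $n$ parameters.

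We determine both for the model of \cite[Example 4.3]{YBJZ18}, as $n\to\infty$ with $\kappa n\le l\le m\le n$. In this model the mean eigenvalue spacing is of order one. For $m>l$ put
\begin{equation}\label{thr}
\eps_*:=n^{-\frac{l}{2(m-l)}},\qquad K:=C_0^{\frac{n}{m-l}},
\end{equation}
where $C_0$ is a large constant depending only on $\kappa$. Then $\log K=o(\log(1/\eps_*))$, and $K$ is bounded if $m-l$ is proportional to $n$. The following statements hold with probability tending to one.
\begin{itemize}
\item If the errors in the eigenvalues have size $\eps\le\eps_*/K$, every global least squares solution is within $K\eps$ of $\hc$ (Theorem \ref{thm:rec}). If they are Gaussian of size $\eps\ge K\eps_*$, every estimator is asymptotically orthogonal to $\hc$ (Theorem \ref{thm:imp}).
\item Let the data come from an independent copy of the model. For $m>l$ the optimal residual lies between $\eps_*/K$ and $K\eps_*$. For $m=l$ there are $\sqrt{l!}\,e^{O(n)}$ exact real solutions, and we compute the exponential factor when $l=m=n$ (Theorem \ref{thm:solv}).
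\item For exact data and $m-l\ge\kappa n$, there are at least $n^{l/2}e^{-O(n)}$ spurious local minimizers, and exponentially many lie within a bounded distance of $\hc$ (Theorem \ref{thm:loc}).
\end{itemize}
We also show that, when $\|\hc\|$ is fixed at a typical value, polynomials of degree $n^2$ in the matrix entries cannot separate exact data from unrelated data (Theorem \ref{thm:deg}).

For example, $\eps_*=n^{-7/2}$ when $l=0.7n$ and $m=0.8n$, the proportions of the largest random test in \cite{YBJZ18}. First-order perturbation theory does not reveal this limit, since the Jacobian at $\hc$ is, apart from one column, a rectangular standard Gaussian matrix. The instability comes from distant parameters with nearly the same spectrum.

We use the following notation. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a symmetric matrix $X$, $\la(X)$ is the nondecreasing vector of its eigenvalues; recall the Hoffman-Wielandt inequality $\|\la(X)-\la(Y)\|\le\|X-Y\|_F$. For an increasing $m$-tuple $\sigma$, of which there are at most $2^n$, we put $\mu_\sigma:=(\mu_{\sigma_1},\ldots,\mu_{\sigma_m})$. We also put $\sigma^0:=(1,\ldots,m)$. The letter $C$ denotes constants that depend only on $\kappa$ and may change from line to line. When a numbered constant is being chosen, the constants $C$ in that argument do not depend on it. We always take $n$ large. An event holds {\em with high probability} (w.h.p.) if its probability tends to one, uniformly in $l$, $m$ and the other deterministic parameters.

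The paper is arranged in the following way. Section \ref{sec2} describes the model and gives the basic estimates. Section \ref{sec3} establishes the noise threshold, and section \ref{sec4} treats solvability. Section \ref{sec5} discusses obstacles to computation, and section \ref{sec6} contains concluding remarks.

\section{Gaussian Model and Basic Estimates}\label{sec2}

In this section, we fix the model and collect the estimates needed later. Let $\kappa\in(0,1)$ be fixed, and assume throughout that $\kappa n\le l\le m\le n$. Let $G:=(B+B^T)/2$, where the $n\times n$ matrix $B$ has independent standard normal entries. Thus $G$ is a standard Gaussian vector for the Frobenius inner product. Let $\bA=(A_0,\ldots,A_l)$ consist of independent copies of $G$, and let $\hc\sim N(0,I_l)$ and $\xi\sim N(0,I_m)$. Define
\[
F(c):=\big(\la_1(c),\ldots,\la_m(c)\big).
\]
Let $F^\circ$ be the same map for a second copy $\bA^\circ$ of $\bA$, with $\bA,\bA^\circ,\hc,\xi$ independent. We call $F(\hc)$ the {\em exact data} and $y^\circ:=F^\circ(\hc)$ the {\em unrelated data}. They have the same law, but $y^\circ$ is independent of $\bA$.

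We need three volume bounds. For $k\le n$, Stirling's formula gives
\begin{equation}\label{vol}
\begin{split}
&\vol\{z\in\R^k:\|z\|\le t\}\le C^n(t/\sqrt n)^k,\\
&\vol\{z\in\R^k:\|z\|\le n,\ z_1\le\cdots\le z_k\}\le C^nn^{-k/2}.
\end{split}
\end{equation}
Let $\cY\subset\R^m$ be the set of points within $2\sqrt m$ of a nondecreasing vector in $[-8n,8n]^m$. This cube contains at most $2^{17n}$ nondecreasing integer vectors, and the balls of radius $3\sqrt m$ about them cover $\cY$. Hence $\vol\cY\le C^n$.

\subsection{Density of the eigenvalues}

On $\cW:=\{\mu\in\R^n:\mu_1<\cdots<\mu_n\}$, the density of $\la(G)$ is proportional to $e^{-H}$ \cite[Section 2.5]{AGZ10}, where
\[
H(\mu):=\frac12\|\mu\|^2-\sum_{i<j}\log(\mu_j-\mu_i).
\]
By a theorem of Stieltjes, the convex function $H$ is minimized at the vector $\omega$ of zeros of the $n$th Hermite polynomial. These zeros satisfy $\omega_{i+1}-\omega_i\ge n^{-1/2}$, $|\omega_i|\le2\sqrt n$ and $\|\omega\|^2=n(n-1)/2$ \cite[Chapter VI]{Sz75}. Since $\nabla H(\omega)=0$, we have
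\begin{equation}\label{U}
U(\mu):=H(\mu)-H(\omega)=\frac12\|\mu-\omega\|^2+\sum_{i<j}\varphi(\theta_{ij}),\qquad
\theta_{ij}:=\frac{\mu_j-\mu_i}{\omega_j-\omega_i},
\end{equation}
with $\varphi(\theta):=\theta-1-\log\theta\ge0$. Convexity gives $U((\mu+\omega)/2)\le U(\mu)/2$, so $\int_\cW e^{-U/2}\le2^n\int_\cW e^{-U}$. By Markov's inequality,
\begin{equation}\label{tail}
\PP\{U(\la(G))>t\}\le2^ne^{-t/2}.
\end{equation}
Hence $\la(G)$ lies w.h.p.\ in $\cG:=\{\mu\in\cW:U(\mu)\le2n\}$.

Let $\mu\in\cG$. Then $\|\mu-\omega\|\le2\sqrt n$, so $\|\mu\|\le n$ and $|\mu_i|\le4\sqrt n$. With $g_i:=\min\{1,\sqrt n\min_{j\ne i}|\mu_j-\mu_i|\}$ we also have
\begin{equation}\label{gaps}
\prod_{i=1}^ng_i\ge e^{-6n},\qquad \sum_{i<j}\min\Big\{1,\frac1{n(\mu_j-\mu_i)^2}\Big\}\le Cn.
\end{equation}
The first bound follows from $\sqrt n(\mu_{i+1}-\mu_i)\ge\theta_{i,i+1}$ and $-\log\min\{1,\theta\}\le1+\varphi(\theta)$, since each gap enters at most two of the $g_i$. For the second, a pair with $\theta_{ij}\ge1/2$ contributes at most $4/(j-i)^2$, and by (\ref{U}) there are at most $2n/\varphi(1/2)$ other pairs.

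The next lemma is the main local estimate. Its proof uses a shift argument in the spirit of Wang's Harnack inequality \cite{W97}.

\begin{lemma}\label{lem:dens}
Let $X$ be a fixed symmetric matrix, $0<\tau\le1$, $b:=\min\{1,\sqrt{n\tau}\}$ and $\mu:=\la(X+\sqrt\tau G)$. For $1\le k\le n$ and every Borel set $S\subset\R^k$,
\[
\PP\{\mu\in\cG,\ (\mu_1,\ldots,\mu_k)\in S\}\le C^n(\sqrt n/b)^k\vol S.
\]
\end{lemma}
\begin{proof}
By Weyl's integration formula, $\mu$ has a density $p$ on $\cW$ proportional to
\[
e^{-\|\mu\|^2/(2\tau)}I(\mu)\prod_{i<j}(\mu_j-\mu_i),\qquad
I(\mu):=\int_{\mathcal O(n)}e^{{\rm tr}(XQ\,{\rm diag}(\mu)Q^T)/\tau}\,dQ,
\]
where $dQ$ is Haar measure on the orthogonal group. The Cauchy-Schwarz inequality gives $I(\mu)^2\le I(\mu+z)I(\mu-z)$.

Fix $\mu\in\cG$. Let $z$ range over the box given by $|z_i|\le bg_i/(4\sqrt n)$ for $i\le k$ and $z_i=0$ for $i>k$. Then $\|z\|^2\le n\tau$, and $w_{ij}:=(z_j-z_i)/(\mu_j-\mu_i)$ satisfies
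\[
w_{ij}^2\le\frac14\min\Big\{1,\frac1{n(\mu_j-\mu_i)^2}\Big\}.
\]
Hence $\mu\pm z\in\cW$, and by (\ref{gaps}),
\[
p(\mu)^2\le p(\mu+z)p(\mu-z)\,e^{\|z\|^2/\tau}\prod_{i<j}(1-w_{ij}^2)^{-1}\le C^np(\mu+z)p(\mu-z).
\]
Thus $p(\mu)\le C^n(p(\mu+z)+p(\mu-z))$. The box has $k$-dimensional volume at least $C^{-n}(b/\sqrt n)^k$, again by (\ref{gaps}). Averaging over it gives
\[
p(\mu)\le C^n(\sqrt n/b)^k\int_{\R^k}p(v,\mu_{k+1},\ldots,\mu_n)\,dv.
\]
The last integral is a probability density in $(\mu_{k+1},\ldots,\mu_n)$. Integration over the event in the statement completes the proof.
\end{proof}

\subsection{Geometry of the parameter space}

For $x\in\R^{l+1}$ put $A[x]:=\sum_{k=0}^lx_kA_k$. Orthonormal vectors $x$ give independent copies of $G$. For $c,c'\in\R^l$ define
\[
R(c):=\sqrt{1+\|c\|^2},\qquad u(c):=\frac{(1,c)}{R(c)},\qquad \mu(c):=\la(A[u(c)]),
\]
\[
\rho(c,c'):=\langle u(c),u(c')\rangle,\qquad \delta(c,c'):=\sqrt n\,\|u(c)-u(c')\|.
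\]
Then $\la(c)=R(c)\mu(c)$ and
\begin{equation}\label{dist}
\|c-c'\|^2=(R(c)-R(c'))^2+R(c)R(c')\,\delta(c,c')^2/n.
\end{equation}
Call $c$ {\em typical} if $\sqrt l/2\le R(c)\le2\sqrt l$. Call the exact data {\em regular} if $\hc$ is typical and $\mu(\hc)\in\cG$, and define regularity of $y^\circ$ in the same way with $\bA^\circ$. Both kinds of data are regular w.h.p.

By the spacing of the $\omega_i$, there is $a_1=a_1(\kappa)>0$ such that any $\lfloor m/2\rfloor$ coordinates of $\omega$ form a vector of norm at least $2a_1n$. Let $\cE$ be the event that
\[
\|A[x]\|_F\le n\quad\mbox{and}\quad\|\la(A[x])-\omega\|\le a_1n\qquad\mbox{for all unit }x\in\R^{l+1}.
\]
This event holds w.h.p. Indeed, $x\mapsto A[x]$ is a standard Gaussian matrix of size $\frac{n(n+1)}2\times(l+1)$, so w.h.p.\ all its singular values are $(1+o(1))n/\sqrt2$ \cite[Corollary 5.35]{V10}. The second condition then follows by applying (\ref{tail}), with $t=a_1^2n^2/8$, on an $(a_1/2)$-net of at most $C^n$ unit vectors.

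On $\cE$ we have $a_1nR(c)\le\|\la_\sigma(c)\|\le nR(c)$ for all $c$ and $\sigma$, while regular data have norm of order $n^{3/2}$. We can therefore fix $a=a(\kappa)\in(0,1)$ such that the shell
\[
\cK:=\{c:a\sqrt n\le R(c)\le\sqrt n/a\}
\]
has two properties. It contains the unit ball about every typical point. On $\cE$, for regular data $y$, it contains the unit ball about every $c$ with $r_y(c)\le1$.

For $c,c'\in\cK$, with $\delta=\delta(c,c')$ and $\rho=\rho(c,c')$, we have
\begin{equation}\label{geo}
a\delta\le\|c-c'\|\le C\sqrt n\,\delta,\qquad {\rm dist}(c,\R c')\le\delta/a,\qquad n(1-\rho^2)\ge\min\{1,\delta^2\}/C.
\end{equation}
The first assertion follows from (\ref{dist}) and $|1/R(c)-1/R(c')|\le\delta/\sqrt n$. For the second, compare $c$ with $R(c)c'/R(c')$. For the third, write $u=u(c)$ and $u'=u(c')$, and use $4(1-\rho^2)=\|u-u'\|^2\|u+u'\|^2$. One of the two factors is at least $2$, and the first coordinate shows that $\|u+u'\|\ge2a/\sqrt n$.

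By (\ref{geo}), the set $\{c\in\cK:\delta(c,c')\le s\}$ lies in a cylinder with axis $\R c'$, radius $s/a$ and length $C\sqrt n\,s$. Hence
\begin{equation}\label{cyl}
\vol\{c\in\cK:\delta(c,c')\le s\}\le C^n(s/\sqrt n)^l.
\end{equation}

\begin{corollary}\label{cor:two}
Let $c\ne c'$ lie in $\cK$. The conditional law of $F(c')$ given $A(c)$, restricted to the event $\mu(c')\in\cG$, has density at most $C^n\min\{1,\delta(c,c')\}^{-m}$. Without the conditioning, the bound is $C^n$.
\end{corollary}
\begin{proof}
Given $A(c)$, the matrix $A[u(c')]$ is distributed as $\rho A[u(c)]+\sqrt{1-\rho^2}\,G$. Apply Lemma \ref{lem:dens} with $k=m$, use (\ref{geo}), and rescale by $R(c')\ge a\sqrt n$. For the last claim take $X=0$ and $\tau=1$.
\end{proof}

We close the section with two facts on derivatives. For fixed $x\ne0$ the matrix $A[x]$ almost surely has simple eigenvalues, with unit eigenvectors $q_i$. The derivative of $x\mapsto\la(A[x])$ is then $v\mapsto(q_i^TA[v]q_i)_{i\le n}$. Its restriction $\Gamma$ to a subspace $L\perp x$ is thus a standard Gaussian matrix, independent of all $A[x']$ with $x'\perp L$. By \cite[Corollary 5.35]{V10},
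\begin{equation}\label{mom}
\E\|\Gamma\|^{2n}\le(C\sqrt n)^{2n}.
\end{equation}
Next, let $g$ be a Lipschitz map on a ball of radius $t$ in $\R^k$, $k\le n$, and let $\avg$ denote the mean over this ball. We use Morrey's inequality in the form
\begin{equation}\label{morrey}
\sup\|g-\avg g\|\le4t\,\big(\avg\|{\rm D}g\|^{2n}\big)^{1/(2n)}.
\end{equation}
To obtain it, write $g(z')-g(z)=\int_0^1{\rm D}g(z+s(z'-z))(z'-z)\,ds$ and average over $z'$. The points $z+s(z'-z)$ fill a fraction $s^k$ of the ball, so H\"older's inequality gives the factor $2t\int_0^1s^{-k/(2n)}ds\le4t$.

\section{Stability Analysis}\label{sec3}

In this section, we prove that $\eps_*$ is the threshold for the recovery of $\hc$.

\subsection{Recovery below the threshold}

We condition on a typical value of $\hc$ and put $e:=\hc/\|\hc\|$. Fix $0<t\le1$. For $\alpha,\beta\in(t/n)\mathbb Z$ with $\beta>0$, consider the sphere
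\[
\{\alpha e+z:\ z\perp e,\ \|z\|=\beta\}.
\]
It has dimension $l-2$, and $R(c)$ and $\delta=\delta(c,\hc)$ are constant on it. Cover each such sphere that lies in $\cK$ by at most $C^n(1+\beta/t)^{l-2}$ geodesic balls of radius $t$, which we call {\em cells}. For $s\ge t$, the cylinder used in (\ref{cyl}) meets at most $Cn^{5/2}(s/t)^2$ of the spheres. Therefore
\begin{equation}\label{cells}
\#\{\mbox{cells with }\delta\le s\}\le C^n(s/t)^l.
\end{equation}

A cell is {\em hit} if it contains a point with $r_y\le2t$. On $\cE$ the function $r_y$ is $(n/\sqrt m)$-Lipschitz. Hence, on $\cE$ and for regular data, every $c$ with $r_y(c)\le t$ is within $2t/n$ of a hit cell, and the value of $\delta$ on that cell differs from $\delta(c,\hc)$ by at most $t$.

\begin{lemma}\label{lem:hit}
The probability that $y$ is regular and a given cell is hit is at most $C^n(t/\min\{1,\delta\})^m$ for $y=F(\hc)$, and at most $C^nt^m$ for $y=y^\circ$.
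\end{lemma}
\begin{proof}
The exponential map $\Phi$ of the sphere is $1$-Lipschitz and maps a ball of radius $t$ in $\R^{l-2}$ onto the cell. Put $g:=\max\{0,3-r_y\circ\Phi/t\}$, and let $\Gamma(c)$ be the derivative of $\la(c)$ along the sphere. At almost every point of the ball, with image $c$,
\[
g\le3\cdot\one\{r_y(c)\le3t\},\qquad \|{\rm D}g\|\le\one\{r_y(c)\le3t\}\frac{\|\Gamma(c)\|}{t\sqrt m}.
\]
If the cell is hit, then $\sup g\ge1$, and (\ref{morrey}) gives
\begin{equation}\label{hit}
1\le7^{2n}\avg\Big[\one\{r_y(c)\le3t\}\big(1+\|\Gamma(c)\|/\sqrt m\big)^{2n}\Big].
\end{equation}

If $v$ is tangent to the sphere at $c$, then $(0,v)$ is orthogonal to both $u(c)$ and $u(\hc)$. So $\Gamma(c)$ is a standard Gaussian matrix independent of $(A(c),A(\hc),\bA^\circ)$. Taking expectations in (\ref{hit}) and using (\ref{mom}), we bound the probability in the statement by
\[
C^n\sup_c\PP\{y\mbox{ is regular},\ r_y(c)\le3t\},
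\]
where $c$ ranges over the cell. Given $A(c)$, the condition $r_y(c)\le3t$ confines $y$ to at most $2^n$ balls of radius $3t\sqrt m$. Corollary \ref{cor:two} and (\ref{vol}) complete the proof.
\end{proof}

For the exact data, let $N_s$ be the number of hit cells with $s\le\delta\le2s$, and put $N_s:=0$ if the data are not regular. By (\ref{cells}) and Lemma \ref{lem:hit},
\begin{equation}\label{first}
\E N_s\le\begin{cases}C^n(t/s)^{m-l},&t\le s\le1,\\ C^ns^lt^{m-l},&s\ge1.\end{cases}
\end{equation}

The distance $\delta$ controls $R(c)$ only weakly. Since $\sigma$ is free, we must also exclude that a dilated copy of the spectrum fits the data with other labels.

\begin{lemma}\label{lem:pin}
There is $\eta=\eta(\kappa)>0$ such that $\mu=\la(G)$ has the following property w.h.p. If $\theta\in[a^2,a^{-2}]$ and $d:=\|\theta\mu_\sigma-\mu_{\sigma^0}\|\le\eta$ for some $\sigma$, then $|\theta-1|\le Cd/n$.
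\end{lemma}
\begin{proof}
We work on the event $\mu\in\cG$ and put $j:=\lfloor m/2\rfloor$. If $\sigma_j=j$, then $\sigma_i=i$ for all $i\le j$. Since $\|(\mu_1,\ldots,\mu_j)\|\ge a_1n$, the conclusion follows.

Now fix $\theta$ and a tuple with $\sigma_j>j$. Then $\sigma_i>i$ for $j<i\le m$. Replacing $\mu_i$ by $\mu_i-\theta\mu_{\sigma_i}$ for these $i$ is a triangular change of variables of determinant one. If $d\le2\eta$, the $m-j$ new variables lie in a ball of radius $2\eta$, and the others form a nondecreasing vector of norm at most $n$. By Lemma \ref{lem:dens}, the density of $\mu$ on $\cG$ is at most $C^nn^{n/2}$. So (\ref{vol}) gives
\[
\PP\{\mu\in\cG,\ d\le2\eta\}\le C^n\eta^{m-j}.
\]
Sum over $\sigma$ and over a grid of values of $\theta$ with mesh $\eta/n$. Since $m-j\ge\kappa n/2$, the sum tends to zero if $\eta$ is small. Thus w.h.p.\ no tuple with $\sigma_j>j$ satisfies $d\le\eta$ for any admissible $\theta$.
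\end{proof}

\begin{proposition}\label{prop:stab}
Let $m>l$ and $K_1:=C_1^{n/(m-l)}$, where $C_1$ is a large constant. Let $\hc$ be a fixed typical point and $0<t\le K_1^{-2}$. Then w.h.p.\ every $c$ with $r_{F(\hc)}(c)\le t$ and $\delta(c,\hc)\le1/2$ satisfies
\[
\|c-\hc\|\le CK_1t.
\]
If also $t\le\eps_*/K_1$, the condition on $\delta(c,\hc)$ can be omitted.
\end{proposition}
\begin{proof}
Sum (\ref{first}) over $s=2^jK_1t\le1$, $j\ge0$. The sum is at most $C^nK_1^{-(m-l)}=(C/C_1)^n$, which tends to zero if $C_1$ is large. If $t\le\eps_*/K_1$, the sum over $s=2^j\le2\sqrt n$ is at most
\[
C^nn^{l/2}t^{m-l}=C^n(t/\eps_*)^{m-l}\le(C/C_1)^n.
\]
In either case, w.h.p.\ every $c$ under consideration lies in $\cK$ and has $\delta(c,\hc)\le s_0:=2K_1t$.

Apply (\ref{morrey}) to $x\mapsto\la(A[x])$, in exponential coordinates on the geodesic ball of radius $2s_0/\sqrt n$ about $u(\hc)$ in the unit sphere. By (\ref{mom}) and Markov's inequality, w.h.p.\ $\|\mu(c)-\mu(\hc)\|\le Cs_0$ whenever $\delta(c,\hc)\le s_0$. Let $\sigma$ attain the minimum in $r_{F(\hc)}(c)$, and put $\theta:=R(c)/R(\hc)$. Then
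\[
\|\theta\mu_\sigma(\hc)-\mu_{\sigma^0}(\hc)\|\le\theta\|\mu(c)-\mu(\hc)\|+t\sqrt m/R(\hc)\le Cs_0.
\]
Since $s_0\le2/C_1$, the right side is at most $\eta$ if $C_1$ is large. Lemma \ref{lem:pin} gives $|R(c)-R(\hc)|\le Cs_0/\sqrt n$, and (\ref{dist}) gives $\|c-\hc\|\le Cs_0$.
\end{proof}

We now return to Gaussian $\hc$ and obtain the first half of the phase transition. The errors in the data may depend on $\bA$ and $\hc$ in any way.

\begin{theorem}\label{thm:rec}
Let $\kappa n\le l<m\le n$ and $0\le\eps\le\eps_*/K$. Then w.h.p.\ the following holds for every $y$ with $\|y-F(\hc)\|\le2\eps\sqrt m$. The function $r_y$ attains its minimum, and every global minimizer $c$ satisfies $\|c-\hc\|\le K\eps$. In particular, w.h.p.\ $\hc$ is the only zero of $r_{F(\hc)}$.
\end{theorem}
\begin{proof}
Let $\eps>0$. If $r_y(c)\le r_y(\hc)$, then $r_{F(\hc)}(c)\le4\eps$. For large $C_0$ and $n$ we have $4\eps\le\eps_*/K_1\le K_1^{-2}$. By Proposition \ref{prop:stab} with $t=4\eps$, the closed set $\{c:r_y(c)\le r_y(\hc)\}$ lies within distance $4CK_1\eps\le K\eps$ of $\hc$. This proves the claim for $\eps>0$. The probability bound is uniform in $\eps$, so the case $\eps=0$ follows by letting $\eps\downarrow0$ for fixed $n$.
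\end{proof}

\subsection{Loss of information above the threshold}

We use the truncated second moment method, which was applied to a similar transition in sparse regression in \cite{RXZ19}. Close pairs of parameters are handled by Corollary \ref{cor:two}, and distant pairs by a Hermite expansion.

The polynomials on symmetric matrices that are invariant under orthogonal conjugation are freely generated by ${\rm tr}X,\ldots,{\rm tr}X^n$. Conjugation preserves each Wiener chaos of $G$. Hence the invariant square integrable functions of $G$ have an orthonormal basis $\{h_\alpha\}$, where $h_0=1$, $h_\alpha$ belongs to the chaos of degree $d_\alpha$, and
\begin{equation}\label{part}
\Pi(z):=\sum_\alpha z^{d_\alpha}=\prod_{k=1}^n\frac1{1-z^k}\le\exp\frac{2z}{1-z},\qquad0\le z<1.
\end{equation}
The inequality follows from $\log\Pi(z)\le\sum_{j\ge1}z^j/(j(1-z^j))$ and $1-z^j\ge jz^{j-1}(1-z)$. By Mehler's formula \cite[Chapter 4]{J97}, for unit vectors $u,u'$,
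\begin{equation}\label{mehler}
\E\,h_\alpha(A[u])h_{\alpha'}(A[u'])=\langle u,u'\rangle^{d_\alpha}\one\{\alpha=\alpha'\}.
\end{equation}

\begin{lemma}\label{lem:ov}
Let $c,c'$ be independent, with a rotation invariant law supported on typical points, and let $\rho=\rho(c,c')$. Then $\E\rho^2=O(1/n)$, and for each fixed $C'>0$,
\[
\E\min\{\Pi(|\rho|)-1,\ e^{C'n}\}=O(n^{-1/2}).
\]
\end{lemma}
\begin{proof}
Let $\zeta$ be the cosine of the angle between $c$ and $c'$. Then $|\rho|\le|\zeta|+4/l$ and $\E\zeta^2=1/l$, which gives the first claim. The density of $\zeta$ is at most $\sqrt l\,(1-\zeta^2)^{(l-3)/2}$. For fixed small $\tau>0$ we therefore have $\PP\{|\rho|>1-\tau\}\le\sqrt l\,(4\tau)^{(l-1)/2}$. Choose $\tau$ so that this is at most $e^{-(C'+1)n}$. For $|\rho|\le1-\tau$, (\ref{part}) gives $\Pi(|\rho|)-1=O(|\rho|)$. The second claim follows.
\end{proof}

\begin{theorem}\label{thm:imp}
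Let $\kappa n\le l\le m\le n$. Assume either that $m>l$ and $\eps\ge K\eps_*$, or that $m=l$ and $\eps\ge e^{-n^2}$. Put $y:=F(\hc)+\eps\xi$. Then the total variation distance between the laws of $(\bA,y)$ and $(\bA,y^\circ+\eps\xi)$ tends to zero. Moreover,
\[
\sup_v\ \E\,\frac{\langle v(\bA,y),\hc\rangle^2}{\|\hc\|^2}\to0,
\]
where the supremum is over all measurable maps $v$ into the unit sphere of $\R^l$.
\end{theorem}
\begin{proof}
Both conclusions persist when independent noise is added. So we may take $\eps=K\eps_*$ or $\eps=e^{-n^2}$, respectively. In particular, $\eps\le1$.

{\em Step 1: fixing the radius.} Divide the typical range of $R(\hc)$ into $O(n^{3/2})$ intervals of length at most $1/n$. The intervals of probability less than $n^{-2}$ have total probability $o(1)$. It suffices to prove both claims conditionally on any one of the other intervals, with uniform bounds. Let $\nu$ be the conditional law of $\hc$. It is rotation invariant and has Lebesgue density at most $n^2$.

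Let $\psi$ be the density of $\eps\xi$, and put
\[
p_c(y):=\E\,\psi(y-F(c)),\qquad q(y):=\int p_c(y)\,\nu(dc).
\]
If $R,R'$ are typical radii with $|R-R'|\le1/n$, the relative entropy between the laws of $RG$ and $R'G$ is $O(n^2(R/R'-1)^2)=O(1/n)$. By Pinsker's inequality,
\begin{equation}\label{scale}
d_{\rm TV}(RG,R'G)=O(n^{-1/2}).
\end{equation}
Hence $\int|p_c-q|=O(n^{-1/2})$ on the support of $\nu$.

Let $P$ and $Q$ be the conditional laws of $(\bA,y)$ and $(\bA,y^\circ+\eps\xi)$. Under $Q$ the data have density $q$ and are independent of $\bA$. Also $dP/dQ=\int\psi(y-F(c))\,\nu(dc)/q(y)$.

{\em Step 2: truncation.} Put $q_0:=1/(n\vol\cY)\ge C^{-n}$, and define
\[
w_c:=\frac{\psi(y-F(c))}{q(y)}\one\{p_c(y)\le2q(y),\ q(y)\ge q_0\},
\]
\[
\widetilde w_c:=w_c\one\{\mu(c)\in\cG\},\qquad W:=\int\widetilde w_c\,\nu(dc).
\]
Then $W\le dP/dQ$. The mean $\E_QW$ is the probability that the three truncation conditions hold for $c=\hc$ and $y=F(\hc)+\eps\xi$. The first fails with probability at most $2\sup_c\int|p_c-q|$. The second fails with probability at most $1/n+\PP\{y\notin\cY\}$, and $y\in\cY$ whenever $\mu(\hc)\in\cG$ and $\|\xi\|\le2\sqrt m$. The third holds w.h.p.\ by (\ref{tail}). So $\E_QW\to1$.

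{\em Step 3: close pairs.} Let $\delta=\delta(c,c')<1$. The convolution $\psi*\psi$ is a probability density bounded by $\eps^{-m}$. By Corollary \ref{cor:two},
\[
\E_Q\widetilde w_c\widetilde w_{c'}\le q_0^{-1}\,\E\big[\one\{\mu(c')\in\cG\}\,(\psi*\psi)(F(c)-F(c'))\big]\le C^n\max\{\eps,\delta\}^{-m}.
\]
Using (\ref{cyl}) at the scales $s=2^j\eps\le2$, $j\ge0$, we obtain
\begin{equation}\label{near}
\iint_{\delta<1}\E_Q\widetilde w_c\widetilde w_{c'}\,d\nu\,d\nu\le C^nn^{-l/2}\sum_ss^{l-m}\to0.
\end{equation}
Indeed, for $m>l$ the middle expression is at most $2C^n(\eps_*/\eps)^{m-l}=2(C/C_0)^n$. For $m=l$ the sum has $O(n^2)$ terms, all equal to one.

{\em Step 4: distant pairs.} For fixed $y$, expand
\[
\psi(y-F(c))=\sum_\alpha f_{\alpha,c}(y)h_\alpha(A[u(c)]),\qquad f_{0,c}=p_c.
\]
By the Cauchy-Schwarz inequality,
\[
f_{\alpha,c}(y)^2\le p_c(y)\,\E\big[\psi(y-F(c))\,h_\alpha(A[u(c)])^2\big].
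\]
The last expectation has integral one with respect to $y$. Hence $\int_{\{p_c\le2q\}}f_{\alpha,c}^2/q\le2$ for every $\alpha$. By (\ref{mehler}) and the Cauchy-Schwarz inequality again,
\begin{equation}\label{far}
\E_Qw_cw_{c'}\le\int_{\{p_c\le2q\}}\frac{p_cp_{c'}}q+2\big(\Pi(|\rho|)-1\big).
\end{equation}
The first term is at most $2$, and its $\nu\otimes\nu$ average is at most $\int q=1$. For $\delta\ge1$, (\ref{geo}) and (\ref{part}) give $\Pi(|\rho|)\le e^{Cn}$. By Lemma \ref{lem:ov}, the integral of the second term over $\{\delta\ge1\}$ tends to zero.

{\em Step 5: conclusion.} We have shown that $\E_QW^2\le1+o(1)$, so $\E_Q(W-1)^2\to0$. Therefore
\[
d_{\rm TV}(P,Q)=\E_Q\max\{0,1-dP/dQ\}\le\E_Q|1-W|\to0.
\]
For the second claim put $W_2:=\int u(c)u(c)^T\widetilde w_c\,\nu(dc)$. By (\ref{near}), (\ref{far}) and Lemma \ref{lem:ov},
\[
\E_Q\|W_2\|_F^2=\iint\rho^2\,\E_Q\widetilde w_c\widetilde w_{c'}\,d\nu\,d\nu\le2\E\rho^2+o(1)\to0.
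\]
With $\bar v:=(0,v(\bA,y))$, Step 2 gives
\[
\E\langle\bar v,u(\hc)\rangle^2\le o(1)+\E_Q\,\bar v^TW_2\bar v\le o(1)+\E_Q\|W_2\|_F.
\]
Since $\langle\bar v,u(\hc)\rangle=\langle v,\hc\rangle/R(\hc)$ and $R(\hc)\le2\|\hc\|$, the proof is complete.
\end{proof}

For $m=l+1$, Theorems \ref{thm:rec} and \ref{thm:imp} show that one surplus eigenvalue determines $\hc$, but only from data with $\frac l2\log_{10}n+O(n)$ correct decimals.

\section{Solvability Analysis}\label{sec4}

In this section, we consider the unrelated data $y^\circ$, for which no solution is given in advance. Let $N$ be the number of zeros of $r_{y^\circ}$, that is, the number of $c\in\R^l$ for which the spectrum of $A(c)$ contains $y^\circ$.

\begin{lemma}\label{lem:det}
Let $m=l$. For fixed $c\ne0$ and $\sigma$ we have $\E|\det{\rm D}\la_\sigma(c)|\le2n\sqrt{l!}$. If $c$ is typical, then w.h.p.\ $|\det{\rm D}F(c)|\ge n^{-4}\sqrt{l!}$.
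\end{lemma}
\begin{proof}
Use an orthonormal basis of $\R^l$ whose first vector is $e=c/\|c\|$. We have $(0,e)=(\|c\|u(c)+v)/R(c)$, where $v$ is a unit vector orthogonal to $u(c)$ and to the other basis vectors. So the first column of ${\rm D}\la_\sigma(c)$ is $(\|c\|\mu_\sigma(c)+g)/R(c)$. Here $g$ and the other columns are independent standard Gaussian vectors, independent of $A(c)$. Hence
\[
|\det{\rm D}\la_\sigma(c)|=d\,\chi_2\chi_3\cdots\chi_l,
\]
where the $\chi_k$ are independent chi variables with $k$ degrees of freedom, and $d$ is the distance from the first column to the span of the others.

The first claim follows from $\E\chi_k\le\sqrt k$, on bounding $d$ by the norm of the first column. For the second, the term $g/R(c)$ ensures that $d\ge n^{-2}$ w.h.p. Also $\E\chi_2^{-1}<\infty$ and $\E\chi_k^{-1}\le(k-2)^{-1/2}$ for $k\ge3$. By Markov's inequality, $\chi_2\cdots\chi_l\ge n^{-2}\sqrt{l!}$ w.h.p.
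\end{proof}

\begin{lemma}\label{lem:many}
Let $m=l$, and let $\phi$ be the density of $\hc$. Suppose that a number $D$ and a Borel set $\cS\subset\R^l$, both deterministic, satisfy $\phi(\hc)\le D$ and $F(\hc)\in\cS$ w.h.p. Then w.h.p.
\[
N\ge M:=\frac{\sqrt{l!}}{n^5D\vol\cS}.
\]
\end{lemma}
\begin{proof}
Put $J:=n^{-4}\sqrt{l!}$. Let $\Omega$ be the set of typical $c$ with
\[
\mu(c)\in\cG,\qquad\phi(c)\le D,\qquad F(c)\in\cS,\qquad|\det{\rm D}F(c)|\ge J.
\]
Then $\hc\in\Omega$ w.h.p. Let $N_\Omega(y)$ be the number of preimages of $y$ in $\Omega$. Since $\phi\le(D/J)|\det{\rm D}F|$ on $\Omega$, the area formula gives
\[
\PP\{\hc\in\Omega,\ N_\Omega(F(\hc))<M\mid\bA\}\le\frac DJ\int_\cS N_\Omega(y)\one\{N_\Omega(y)<M\}\,dy\le\frac1n.
\]
So w.h.p.\ $F(\hc)$ has at least $M$ preimages in $\Omega$.

We next show that these preimages survive a small change of the data. Put $\eps:=e^{-n^2}$, assume $\cE$, and let $c\in\Omega$. By (\ref{gaps}), the eigenvalue gaps of $A(c)$ are at least $C^{-n}$. The same then holds on the ball of radius $\sqrt\eps$ about $c$. On this ball $\|{\rm D}F\|\le n$, and the second-order perturbation formula for simple eigenvalues gives $\|{\rm D}^2F\|\le C^n$. Also $\|{\rm D}F(c)^{-1}\|\le n^{l-1}/J\le n^{n+3}$. Hence, for every $y'$, the map
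\[
c'\mapsto c'-{\rm D}F(c)^{-1}(F(c')-y')
\]
has Lipschitz constant at most $1/2$ on the ball. It follows that $F$ is injective there. It also follows that each $y'$ within $4\eps\sqrt m$ of $F(c)$ has a preimage within $8n^{n+3}\eps\sqrt m<\sqrt\eps/2$ of $c$. Two points of $\Omega$ with the same image are at least $\sqrt\eps$ apart, so they give distinct preimages of $y'$.

Thus, for $y=F(\hc)+\eps\xi$, the pair $(\bA,y)$ has the following property w.h.p.: every $y'$ within $2\eps\sqrt m$ of $y$ has at least $M$ preimages under $F$. By Theorem \ref{thm:imp}, the pair $(\bA,y^\circ+\eps\xi)$ has the same property w.h.p. Since $\|\xi\|\le2\sqrt m$ w.h.p., we may take $y'=y^\circ$.
\end{proof}

For the full spectrum we also need the entropy of $\la(G)$, which is a standard consequence of Mehta's integral. Here $\gamma$ is Euler's constant.

\begin{lemma}\label{lem:ent}
Let $p$ be the density of $\la(G)$. Then, in probability,
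\[
-\log p(\la(G))=\frac n2\log(2\pi e)-\frac{\gamma n}2-\frac12\log n!+o(n).
\]
\end{lemma}
\begin{proof}
For $\beta>0$, Mehta's integral \cite[Section 2.5]{AGZ10} reads
\[
Z_\beta:=\int_\cW e^{-\beta H}=\frac{(2\pi)^{n/2}}{n!}\,\beta^{-\frac n2-\frac{\beta n(n-1)}4}\prod_{j=1}^n\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)},
\]
where $\Gamma$ now denotes the gamma function. By Stirling's formula, for $\beta$ near $1$,
\[
\log Z_\beta=\beta k_n+n\Psi(\beta)-\tfrac12\log n!+O(\log n).
\]
Here $k_n$ does not depend on $\beta$, and
\[
\Psi(\beta):=\tfrac12\log(2\pi^2)+\tfrac\beta2\log\beta-\log\Gamma(1+\beta/2).
\]
Since $\E e^{-\theta H(\la(G))}=Z_{1+\theta}/Z_1$, Chernoff's bound with small $\theta$ of either sign gives $H(\la(G))=-k_n-n\Psi'(1)+o(n)$ in probability. Now use $-\log p=H+\log Z_1$, together with $\Psi(1)=\frac12\log(2\pi)+\log2$ and $\Psi'(1)=\frac{\gamma-1}2+\log2$.
\end{proof}

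We can now decide the solvability of the problem.

\begin{theorem}\label{thm:solv}
Let $\kappa n\le l\le m\le n$, and let $y^\circ$ be the unrelated data.
\begin{itemize}
\item[{\rm(a)}] If $m>l$, then w.h.p.\ $\eps_*/K\le\inf_cr_{y^\circ}(c)\le K\eps_*$. In particular, $N=0$ w.h.p.
\item[{\rm(b)}] If $m=l$, then w.h.p.\ $C^{-n}\sqrt{l!}\le N\le C^n\sqrt{l!}$.
\item[{\rm(c)}] If $l=m=n$, then $\frac1n\log(N/\sqrt{n!})\to-\frac{1-\gamma}2$ in probability.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Take cells with $t=\eps_*/K$. By (\ref{cells}) with $s=2\sqrt n$ and Lemma \ref{lem:hit}, the probability that $y^\circ$ is regular and some cell is hit is at most $C^nn^{l/2}t^{m-l}=(C/C_0)^n$. This gives the lower bound.

For the upper bound put $\eps:=K\eps_*/4$. The proof of Theorem \ref{thm:imp} applies to this $\eps$ as well, since the bound in (\ref{near}) grows by a factor of at most $4^n$ and $C_0$ is large. For $y=F(\hc)+\eps\xi$ we have $\inf r_y\le2\eps$ w.h.p. Hence the same holds for $y=y^\circ+\eps\xi$, and so $\inf r_{y^\circ}\le4\eps$ w.h.p.

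(b) The lower bound is Lemma \ref{lem:many} with $D=1$ and $\cS=\cY$. For the upper bound, note that w.h.p.\ all zeros lie in $\cK$, and that $\vol\cK\le C^n$. The law of $y^\circ$ restricted to regular data has density at most $C^n$, by Corollary \ref{cor:two}. Since $y^\circ$ is independent of $\bA$, the area formula and Lemma \ref{lem:det} bound the expected number of zeros in $\cK$, on regular data, by
\begin{equation}\label{area}
C^n\sum_\sigma\int_\cK\E|\det{\rm D}\la_\sigma(c)|\,dc\le C^n\sqrt{l!}.
\end{equation}
Markov's inequality gives the claim.

(c) Put $V:=(2\pi en)^{n/2}e^{-\gamma n/2}/\sqrt{n!}$. W.h.p.\ $|R(\hc)-\sqrt n|\le\log n$. Given such a radius $R$, both $F(\hc)$ and $y^\circ$ have density $p_R(y)=R^{-n}p(y/R)$. By Lemma \ref{lem:ent} there is a sequence $\eta_n\to0$ such that, uniformly in these $R$, the set
\[
\cS_R:=\{y:\ e^{-\eta_nn}\le Vp_R(y)\le e^{\eta_nn}\}
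\]
has probability $1-o(1)$ under $p_R$. Clearly $\vol\cS_R\le Ve^{\eta_nn}$.

Let $\cS$ be the union of the $\cS_R$ over the radii in $n^{-1}\mathbb Z$ within this range. Then $\vol\cS\le Ve^{o(n)}$, and $F(\hc)\in\cS$ w.h.p.\ by (\ref{scale}). Lemma \ref{lem:many} with $D=(2\pi e)^{-n/2}e^{o(n)}$ gives, w.h.p.,
\begin{equation}\label{count}
N\ge(2\pi e)^{n/2}\sqrt{n!}\,V^{-1}e^{-o(n)}.
\end{equation}

Conversely, every zero satisfies $\|A(c)\|_F=\|y^\circ\|$. By the singular value estimate in section \ref{sec2}, w.h.p.\ all zeros lie in a deterministic ball of radius $(1+o(1))\sqrt n$. Its volume is $(2\pi e)^{n/2}e^{o(n)}$. Repeat the argument for (\ref{area}) with this ball and the event $y^\circ\in\cS_{R(\hc)}$. There is only one $\sigma$, and the density is at most $V^{-1}e^{\eta_nn}$. This gives the reverse of (\ref{count}) up to a factor $e^{o(n)}$. Finally,
\[
(2\pi e)^{n/2}\sqrt{n!}\,V^{-1}=n!\,n^{-n/2}e^{\gamma n/2}=\sqrt{n!}\,e^{-(1-\gamma)n/2+o(n)}.
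\]
This proves the theorem.
\end{proof}

For $l=m=n$ the problem is equivalent to the equations ${\rm tr}A(c)^k=\sum_iy_i^k$, $1\le k\le n$, whose B\'ezout number is $n!$. Part (c) is thus a square root law like that of \cite{SS93}, with an explicit exponential correction.

\section{Obstacles to Computation}\label{sec5}

In this section, we return to the exact data $y=F(\hc)$. For $m>l$ they determine $\hc$ w.h.p. We describe two obstacles to finding it.

\subsection{Spurious local minimizers}

Let $M(s,t)$ be the largest number of local minimizers of $r_y$ that satisfy $\|c-\hc\|\le s$ and $r_y(c)\le t$ and have mutual distances at least $t$.

\begin{theorem}\label{thm:loc}
Let $l\ge\kappa n$ and $l+\kappa n\le m\le n$, so that $K$ is bounded. Let $y=F(\hc)$, $1\le s\le\sqrt n$ and $0<t\le K^{-2}$. Then w.h.p.
\[
C^{-n}\big(1+s^lt^{m-l}\big)\le M(s,t)\le C^n\big(1+s^lt^{m-l}\big).
\]
\end{theorem}
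\begin{proof}
We work on $\cE$ with regular data. Each point counted by $M(s,t)$ is within $2t/n$ of a hit cell with $\delta\le2s/a$, and each cell accounts for at most $C^n$ such points. By (\ref{cells}) there are at most $C^n$ cells with $\delta\le t$. For the other cells, sum (\ref{first}) over dyadic scales and apply Markov's inequality. This proves the upper bound.

For the lower bound put $\tau:=s^2/(64n)$. Write $\hc=z_0+z_1$ with independent $z_0\sim N(0,(1-\tau)I_l)$ and $z_1\sim N(0,\tau I_l)$. Let $\Omega$ be the set of typical $c'$ such that $\mu(c')\in\cG$, $\|c'-z_0\|\le s/4$, and the first conclusion of Proposition \ref{prop:stab} holds with $c'$ and $2t$ in place of $\hc$ and $t$. This set depends only on $(\bA,z_0)$, and $\hc\in\Omega$ w.h.p.

Partition $\R^m$ into cubes of side $t$, and divide $\Omega$ into classes according to the cube that contains $F(c')$. Every cube meeting $F(\Omega)$ lies in $\cY$, so there are at most $L:=t^{-m}\vol\cY$ classes. Given $(\bA,z_0)$, the classes of probability less than $1/(nL)$ have total probability at most $1/n$. The conditional density of $\hc$ is at most $(2\pi\tau)^{-l/2}$. Hence w.h.p.\ the class $\Omega'$ of $\hc$ satisfies
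\begin{equation}\label{class}
\vol\Omega'\ge C^{-n}t^m(s/\sqrt n)^l.
\end{equation}

Let $c'\in\Omega'$, so that $\|F(c')-y\|\le t\sqrt m$. The compact set
\[
S:=\{c:\|c-c'\|\le a/2,\ r_y(c)\le t\}
\]
contains $c'$. Every $c\in S$ has $r_{F(c')}(c)\le2t$ and, by (\ref{geo}), $\delta(c,c')\le1/2$. By the definition of $\Omega$ and the size of $C_0$,
\[
\|c-c'\|\le2CK_1t\le Kt<a/2.
\]
Thus $S$ does not meet the boundary of the ball, and a minimizer of $r_y$ on $S$ is a local minimizer on $\R^l$. It has residual at most $t$, and it lies within $Kt$ of $c'$ and within $s/2+a/2\le s$ of $\hc$.

Take a maximal $t$-separated family of these local minimizers. The balls of radius $(K+1)t$ about its members cover $\Omega'$. By (\ref{vol}) and (\ref{class}), the family has at least $C^{-n}s^lt^{m-l}$ members. Since $\hc$ itself shows that $M(s,t)\ge1$, the lower bound follows.
\end{proof}

By Theorem \ref{thm:rec}, w.h.p.\ all these local minimizers other than $\hc$ are spurious, that is, not global. Taking $t=K^{-2}$, with $s=\sqrt n$ or with $s$ a large constant, we obtain the following result.

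\begin{corollary}\label{cor:loc}
Let $l\ge\kappa n$ and $l+\kappa n\le m\le n$. Then w.h.p.\ $r_{F(\hc)}$ has at least $C^{-n}n^{l/2}$ spurious local minimizers, and it has at least $2^n$ within distance $C$ of $\hc$.
\end{corollary}

The method of \cite{YBJZ18} minimizes $\frac12\|A(c)-Q\,{\rm diag}(y,z)Q^T\|_F^2$ over $c$, orthogonal $Q$ and $z\in\R^{n-m}$. By the Hoffman-Wielandt inequality, the minimum over $(Q,z)$ equals $\frac m2r_y(c)^2$; see also \cite{CC96}. So each point in Corollary \ref{cor:loc} gives a spurious local minimizer of that formulation too. A Euclidean ball about $\hc$ that excludes all of them allows a root mean square error of only $O(n^{-1/2})$ in the parameters.

\subsection{A low-degree bound}

For $m>l$, a global solver would distinguish exact data from unrelated data, by Theorem \ref{thm:solv}(a). We show that polynomials of degree $n^2$ cannot separate the two. The method is the low-degree likelihood ratio \cite{KWB19}, with Hermite coefficients conditioned on the observation as in \cite{DPLB24}.

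\begin{theorem}\label{thm:deg}
Let $\kappa n\le l\le m\le n$, and condition on $R(\hc)=R$ for some $R\in[\sqrt l/2,2\sqrt l]$. Let $T(\bA,y)$ be a polynomial of degree at most $n^2$ in the entries of $\bA$, whose coefficients are measurable functions of $y$. If $T(\bA,y^\circ)$ has mean zero and variance one, then
\[
|\E\,T(\bA,F(\hc))|\le Cn^{-1/4}.
\]
\end{theorem}
\begin{proof}
Expand $T$ in a finite orthonormal polynomial basis in $\bA$. Its coefficients are square integrable functions of the data, so $T(\bA,F(\hc))$ is integrable.

Given $\hc=c$ and $F(\hc)=y$, the matrix $A[u(c)]$ has the law of $G$ conditioned on $R\la_{\sigma^0}(G)=y$. This law is invariant under orthogonal conjugation. The components of $\bA$ orthogonal to $u(c)$ remain independent standard Gaussians. Averaging $T(\cdot,y)$ over these components and over conjugation gives an invariant polynomial in $A[u(c)]$ of degree at most $n^2$. Expanding it in the basis $\{h_\alpha\}$, we get
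\[
\E\,T(\bA,F(\hc))=\E\,[T(\bA,y^\circ)L(\bA,y^\circ)],
\]
where
\[
L(\bA,y):=\sum_{d_\alpha\le n^2}e_\alpha(y)\,\E_c\,h_\alpha(A[u(c)]),\qquad e_\alpha(y):=\E[h_\alpha(G)\mid R\la_{\sigma^0}(G)=y],
\]
and $\E_c$ is the mean over the sphere $R(c)=R$.

Jensen's inequality gives $\E e_\alpha(y^\circ)^2\le1$. By (\ref{part}) with $z=1-1/n$, the sum has at most $z^{-n^2}\Pi(z)\le e^{4n}$ terms. Let $\rho=\rho(c,c')$ for two independent points of the sphere. By (\ref{mehler}) and Lemma \ref{lem:ov},
\[
\E\big(L(\bA,y^\circ)-1\big)^2\le\E\sum_{1\le d_\alpha\le n^2}|\rho|^{d_\alpha}\le\E\min\{\Pi(|\rho|)-1,\ e^{4n}\}\le Cn^{-1/2}.
\]
The Cauchy-Schwarz inequality completes the proof.
\end{proof}

\section{Conclusions}\label{sec6}

For the Gaussian LSIEP with of order $n$ parameters, we have located the noise level at which recovery breaks down, decided when unrelated data can be fitted exactly, and counted the real solutions. When $m-l$ is also of order $n$, we have counted the separated local minimizers of small residual.

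Several questions remain. The threshold is located only up to the factor $K$ in (\ref{thr}). The proofs do not cover $l=o(n)$, or structured families such as those from Sturm-Liouville problems. Finally, the results of section \ref{sec5} are evidence that the problem is hard without an accurate initial guess. They do not prove that a particular iteration fails from a particular starting point, or that no polynomial time algorithm exists.

\end{document}
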